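# How Much Acceleration Fits in a Window of Gradients?

Claude

*Autonomous unpublished manuscript*

## Abstract

Control-based meta-optimization produces optimizers whose step is a fixed weighted sum of the last $H$ gradients. We ask how fast such an optimizer can be. On quadratics with condition number $\kappa$, we prove that the optimal convergence rate is exactly $(q+q^H)/(1+q^{H+1})$, where $q$ is the heavy-ball rate, and we give optimal weights explicitly. As $\kappa\to\infty$ this rate is $1-(2H+o(1))/\kappa$. On general smooth strongly convex functions the answer differs: for every sufficiently large $H$, the optimal rate is $1-(H+1+o(1))/\kappa$. The lower bounds hold for arbitrary real weights. They also show that the stabilized Adams methods of numerical analysis have the longest stability interval in their class.

## 1. Introduction

A method that learns an optimizer is limited by the class it searches. In meta-optimization via nonstochastic control (Chen & Hazan, 2023), this class consists of controllers that act linearly on a finite history. The deep learning implementation of Anonymous (n.d., Algorithm 6) stores the last $H$ gradients, with $H=16$ or $32$, and learns one scalar weight for each. The weights are then frozen and deployed as an optimizer.

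Each slot in this window costs as much memory as the model, so it is natural to ask what a slot is worth. One slot gives gradient descent, and infinitely many can represent accelerated methods. The usual link between these extremes is to truncate a momentum method once its weights are negligible. That argument says nothing about shorter windows, and it gives no lower bounds.

In this work, we determine the value of the window. For quadratics we find the optimal rate for every $H$ and $\kappa$. For general smooth strongly convex functions we find its order for every $H$ and $\kappa$, and its exact leading constant for all large $H$. On ill-conditioned problems, the best speedup over tuned gradient descent is a factor of $H$ in the first case and, for large $H$, a factor of $(H+1)/2$ in the second.

The main difficulty is that achieving a given rate is a nonconvex constraint on the weights. We handle it with a factorization that extracts a nonnegative trigonometric polynomial of degree less than $H$ from any stable controller.

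### 1.1. Related work

**Multistep methods and delayed feedback.** The closest earlier result concerns ODE solvers. Repnikov et al. (2020) construct explicit $H$-step Adams-type methods with a real stability interval of length $2H$, using the Fejér–Riesz theorem. They prove optimality among methods whose root locus satisfies a sign condition, and suggest that $2H$ is optimal in general. We remove the sign condition for all Adams-type methods. We also solve the optimal rate problem at finite $\kappa$ and treat nonlinear gradients. Fejér polynomials also solve the stabilization problems of Dmitrishin et al. (2014), which concern a different recursion.

**Memory and acceleration.** Without a window constraint, the optimal rates are attained by heavy ball on quadratics (Polyak, 1964) and by triple momentum in general (Van Scoy et al., 2018). Heavy ball does not accelerate on the general class (Goujaud et al., 2025), where its best rate is $1-(8+o(1))/\kappa$ (Hernanz, 2026). Kuruzov et al. (2026) show that exact minimization over the last $H$ gradients and steps accelerates only when $H$ has order at least $\sqrt\kappa$. Their method is adaptive and coincides with conjugate gradients on quadratics, so their bounds do not cover fixed weights.

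**Control for optimization.** Our upper bound for general functions uses the weighted off-by-one inequality of Lessard et al. (2016). Our lower bound uses the known duality between Zames–Falb multipliers and nonconvergent trajectories (Zhang et al., 2020), which Pasechnyuk-Vilensky & Takáč (2026b) develop into a characterization of the rate of any given stationary method. They also prove a rigidity statement for triple momentum under the off-by-one multiplier, related to one step of our Lemma 10. Our problem requires optimizing over all multipliers and all methods with a given window. The device of adding a quadratic coordinate to start a counterexample from rest appears in Pasechnyuk-Vilensky & Takáč (2026a).

## 2. Preliminaries

**Window controllers.** A controller with window $H\ge1$ is a vector $\eta\in\mathbb R^H$. On an objective $f$ it runs

$$x_{t+1}=x_t-\sum_{h=0}^{H-1}\eta_h\,g_{t-h},\tag{1}$$

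where $g_t=\nabla f(x_t)$ for $t\ge0$ and $g_t=0$ for $t<0$. Gradients are exact and are evaluated along the controller's own trajectory. We call $s=\sum_h\eta_h$ the *total step*.

**Function classes.** We scale the smoothness parameter to $1$. For $\kappa>1$ and $\mu=1/\kappa$, let $\mathcal F_\kappa$ be the class of $1$-smooth, $\mu$-strongly convex functions in all finite dimensions, and let $\mathcal Q_\kappa$ be its subclass of quadratics.

**Definition 1.** The rate of $\eta$ on a class $\mathcal C$ is

$$\rho(\eta,\mathcal C)=\limsup_{t\to\infty}\Big(\sup_{f\in\mathcal C,\ x_0\ne x^*}\frac{\|x_t-x^*\|}{\|x_0-x^*\|}\Big)^{1/t},$$

where $x^*$ minimizes $f$. The optimal rate for window $H$ is $\rho_H(\mathcal C)=\inf_{\eta\in\mathbb R^H}\rho(\eta,\mathcal C)$.

**Characteristic polynomials.** Let

$$P(u)=\sum_h\eta_hu^h,\qquad \chi_\lambda(u)=1-u+\lambda uP(u).$$

Choosing $\eta$ is equivalent to choosing the real polynomial $\chi_1$, subject to $\deg\chi_1\le H$ and $\chi_1(0)=1$. On $f(x)=\lambda x^2/2$ we have $\sum_tx_tu^t=x_0/\chi_\lambda(u)$. Diagonalization and Cauchy's estimates therefore give, for $\rho>0$,

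$$\rho(\eta,\mathcal Q_\kappa)\le\rho\iff\chi_\lambda(u)\neq0\ \text{ for all }|u|<1/\rho,\ \lambda\in[\mu,1].\tag{2}$$

## 3. Algorithm and guarantees

Algorithm 1 computes weights for each function class from $H$ and $\kappa$.

---

**Algorithm 1** Weights for a window of $H$ gradients

**Require:** window $H$, condition number $\kappa$, function class.

1. **if** the class is $\mathcal Q_\kappa$ **then**
   - Set $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, $\ \rho=\frac{q+q^H}{1+q^{H+1}}$, $\ k=\frac{1-\rho}{1+\rho}$, $\ a=\frac{1-\kappa k^2}{1-k^2}$.
   - Set $p_j\propto q^j+q^{H-1-j}$ for $0\le j<H$, scaled so that $\sum_jp_j^2=a$.
   - Set $C(w)=\sum_{i,j}p_ip_jw^{|i-j|}$, and define $\chi_1$ by
   $$\chi_1(w/\rho)=\frac{(1-w^2)C(w)+(1-a)(1+w)^2}{1-\rho w}.$$
2. **else**
   - Set $N=H+1$, $\ \varepsilon=\frac{2N}{\sqrt{\kappa-1}}$, $\ \gamma=e^{-\varepsilon/N}$, $\ \rho=\frac{\kappa-1}{\kappa-1+e^{-\varepsilon}N}$.
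   - Set $\Phi(u)=1+2\sum_{j=1}^H(1-j/N)u^j$ and $\chi_1(u)=\Phi(\gamma\rho u)$.
3. **return** the coefficients of $P(u)=(\chi_1(u)-1+u)/u$.

---

Our first theorem gives the exact rate on quadratics. All proofs are in the appendix.

**Theorem 2.** *For every $H\ge1$ and $\kappa>1$,*

$$\rho_H(\mathcal Q_\kappa)=\frac{q+q^H}{1+q^{H+1}},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

*and Algorithm 1 attains this rate.*

An equivalent form is

$$\frac{1-\rho_H}{1+\rho_H}=\frac1{\sqrt\kappa}\tanh\Big(H\operatorname{artanh}\frac1{\sqrt\kappa}\Big).\tag{3}$$

The right side is $1/\kappa$ for $H=1$. It grows almost linearly in $H$ and saturates at the heavy-ball value $1/\sqrt\kappa$. Diagonal matrix weights cannot improve the rate, because on $\lambda\|x\|^2/2$ each coordinate then runs a scalar controller.

The same technique handles the limit $\kappa=\infty$.

**Proposition 3.** *If no $\chi_\lambda$ with $0<\lambda\le1$ vanishes in the open unit disc, then $s\le2H$. Consequently, every consistent explicit $H$-step Adams-type method has a real stability interval of length at most $2H$.*

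Beyond quadratics, about half of the gain remains.

**Theorem 4.** *Let $c_H=\limsup_{\kappa\to\infty}\kappa\,(1-\rho_H(\mathcal F_\kappa))$.*

*(i) If $\varepsilon=2(H+1)/\sqrt{\kappa-1}\le1$, then Algorithm 1 achieves*

$$\rho(\eta,\mathcal F_\kappa)\le\frac{\kappa-1}{\kappa-1+e^{-\varepsilon}(H+1)}.$$

*(ii) For every $H$, we have $H+1\le c_H\le H+2\sqrt H$.*

*(iii) There is an absolute constant $H_0$ such that, for every $H\ge H_0$,*

$$\rho_H(\mathcal F_\kappa)=1-\frac{H+1+o(1)}{\kappa}\qquad\text{as }\kappa\to\infty.$$

Together, Theorems 2 and 4(i) give

$$1-\rho_H(\mathcal F_\kappa)=\Theta\big(\min\{H,\sqrt\kappa\}/\kappa\big)$$

with absolute constants. The upper bound follows from (3). For the lower bound, use gradient descent when $\kappa<17$, and otherwise use only the first $\min\{H,\lfloor\sqrt{\kappa-1}/2\rfloor-1\}$ slots. A window of order $\sqrt\kappa$ is thus necessary and sufficient for acceleration, with no logarithmic factor.

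These speedups come from a total step of order $H$, which requires convexity.

**Proposition 5.** *If $s\ge4$, there is a bounded $1$-smooth function on $\mathbb R$ on which (1) has $|f'(x_t)|=1$ for all $t$.*

## 4. Examples

**The regularized subproblems.** The nonconvex-to-convex reduction in Anonymous (n.d.) adds $\|x-x_k\|^2$ to a $1$-smooth objective, which gives $\kappa=3$. The optimal rates on quadratics for $H=1,2,3$ are then $1/2$, $1/3$ and $2/7$, against the limit $2-\sqrt3\approx0.268$. For $H=2$ the normalized weights are $(5/3,\,1/9)$. Three slots already capture most of the available gain.

**A window of 32 gradients.** Measured by (3), this window reaches over $99\%$ of the speed of heavy ball at $\kappa=10^2$. It reaches about $31\%$ at $\kappa=10^4$, and about $3\%$ at $\kappa=10^6$.

**Comparison with momentum.** On $\mathcal F_\kappa$ the comparison reverses. By Theorem 4(i) and the lower bound $1-8/\kappa$ of Hernanz (2026), a window of eight gradients beats every tuning of heavy ball once $\kappa$ is large.

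## 5. Conclusion

We have characterized the best worst-case performance of the frozen controllers used in meta-optimization. Their speed grows linearly with the window until the window has length of order $\sqrt\kappa$. The explicit weights provide a baseline for learned controllers. In particular, a scalar controller that beats Theorem 2 on a quadratic task must be exploiting more than its condition number.

## References

Anonymous. Meta-optimization for deep learning via nonstochastic control. Manuscript submitted to ICML, n.d.

Chen, X. and Hazan, E. Online control for meta-optimization. In *NeurIPS*, 2023.

Dijksma, A., Langer, H., Luger, A., and Shondin, Y. A factorization result for generalized Nevanlinna functions of the class $N_\kappa$. *Integral Equations and Operator Theory*, 36, 2000.

Dmitrishin, D., Khamitova, A., Korenovskyi, A., and Stokolos, A. Fejér and Suffridge polynomials in the delayed feedback control theory. arXiv:1408.0163, 2014.

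Feller, W. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 2nd edition, 1971.

Goujaud, B., Taylor, A., and Dieuleveut, A. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.

Hernanz, M. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310, 2026.

Kac, M., Murdock, W. L., and Szegő, G. On the eigenvalues of certain Hermitian forms. *Journal of Rational Mechanics and Analysis*, 2, 1953.

Kuruzov, I., Dorofeev, I., and Gasnikov, A. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1), 2016.

Pasechnyuk-Vilensky, D. and Takáč, M. Two answers on heavy-ball dynamics. arXiv:2610.09912, 2026a.

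Pasechnyuk-Vilensky, D. and Takáč, M. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026b.

Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5), 1964.

Repnikov, V., Faleichik, B., and Moysa, A. Stabilized explicit Adams-type methods. arXiv:2012.06767, 2020.

Taylor, A. B., Hendrickx, J. M., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

Van Scoy, B., Freeman, R. A., and Lynch, K. M. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2(1), 2018.

Zhang, J., Carrasco, J., and Heath, W. Duality bounds for discrete-time Zames–Falb multipliers. arXiv:2008.11975, 2020.

## A. Additional preliminaries

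We write $\mathbb D$ for the open unit disc and $\mathbb T=\{e^{i\theta}:|\theta|\le\pi\}$ for its boundary. A function on $\mathbb T$ is identified with the measure having that density with respect to $d\theta/2\pi$. Throughout, $N=H+1$.

**Functions with positive real part.** Let $\mathcal P$ be the set of analytic functions $U$ on $\mathbb D$ with real coefficients, $U(0)=1$ and $\operatorname{Re}U>0$. By Herglotz's theorem,

$$U(w)=1+2\sum_{l\ge1}\hat\sigma_U(l)w^l,\qquad\hat\sigma(l)=\int\cos l\theta\,d\sigma,$$

for a conjugation-invariant probability measure $\sigma_U$ on $\mathbb T$. The absolutely continuous part of $\sigma_U$ is $\operatorname{Re}U$. For $0\le r<1$ and $k=\frac{1-r}{1+r}$,

$$U(r)=\int\mathsf P_r\,d\sigma_U,\qquad\mathsf P_r(w)=\frac{1-r^2}{|1-rw|^2}\in[k,1/k].\tag{4}$$

The function $k\,\mathsf P_r(w)$ is nonincreasing in $r$. Hence $kU(r)$ is nonincreasing, and it tends to $\sigma_U(\{1\})$ as $r\to1$.

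**Interpolation.** Given finitely many pairs $(x_i,g_i)$, put $y_i=x_i-g_i$ and $z_i=g_i-\mu x_i$. Some $f\in\mathcal F_\kappa$ has $\nabla f(x_i)=g_i$ for all $i$ if and only if there are real numbers $\phi_i$ with

$$\phi_i-\phi_j-\langle z_j,y_i-y_j\rangle\ge0\quad\text{for all }i,j.\tag{5}$$

This is Theorem 4 of Taylor et al. (2017), written in terms of $\phi_i=(1-\mu)\big(f(x_i)-\frac\mu2\|x_i\|^2\big)-\frac12\|z_i\|^2$.

**Ladder heights.** Let $M(w)=1-\sum_{j\in\mathbb Z}m_jw^j$, where $m_j\ge0$ and $\sum_jm_j<1$. Expand $-\log M=\sum_j\ell_jw^j$ on $\mathbb T$, and set

$$M_\pm(w)=\exp\Big(-\sum_{j\ge1}\ell_{\pm j}w^j\Big).$$

Then $M=e^{-\ell_0}M_+\overline{M_-}$ on $\mathbb T$. By the Spitzer–Baxter identity (Feller, 1971, Section XVIII.3), the series $1-M_\pm$ generate the strict ladder heights of the killed random walk with step weights $m_j$. In particular, their coefficients are nonnegative and sum to at most $1$.

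## B. Algorithm details

This section proves the guarantees for Algorithm 1.

**Proof of the upper bound in Theorem 2.** By Lemma 6 below, $C(1/\rho)=\Lambda a=(1-a)/k$. Hence $C(w)+(1-a)\frac{1+w}{1-w}$ vanishes at $w=1/\rho$. So $\chi_1$ is a polynomial of degree at most $H$, and $\chi_1(0)=1$.

We have $\chi_\lambda=\lambda\chi_1+(1-\lambda)(1-u)$ and

$$(1-k^2)(1-w/\rho)(1-\rho w)=(1-w)^2-k^2(1+w)^2.$$

Since $1-a=(\kappa-1)k^2/(1-k^2)$, it follows that

$$\frac{\chi_\lambda(w/\rho)(1-\rho w)}{1-w^2}=\lambda C(w)+\frac{(\lambda\kappa-1)k^2}{1-k^2}\,\frac{1+w}{1-w}+\frac{1-\lambda}{1-k^2}\,\frac{1-w}{1+w}.$$

On $\mathbb T$ we have $\operatorname{Re}C=|\sum_jp_jw^j|^2$. For $\lambda\in[\mu,1]$, the right side therefore has positive real part in $\mathbb D$, and (2) applies. ∎

The matrix in the next lemma is that of Kac et al. (1953), with parameter larger than one.

**Lemma 6.** *Let $q,\rho,k,p$ be as in the quadratic branch of Algorithm 1. The largest eigenvalue of $K=(\rho^{-|i-j|})_{0\le i,j<H}$ is $\Lambda=\frac{k(\kappa-1)}{1-\kappa k^2}$, with eigenvector $p$. In particular, $\frac{1+\Lambda/k}{1+k\Lambda}=\kappa$.*

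*Proof.* Let $r=1/\rho$. Since $\rho>q$, we have $rq<1$ and $\kappa k^2<1$. Summing two geometric series gives

$$\sum_{j=0}^{H-1}r^{|i-j|}q^j=\frac{r-r^{-1}}{q+q^{-1}-r-r^{-1}}\,q^i+\frac{r^{i+1}}{r-q}-\frac{r^{H-i}q^H}{1-rq}.$$

The coefficient of $q^i$ simplifies to $\Lambda$. Add the same identity with $i$ replaced by $H-1-i$. The remaining terms cancel, because the definition of $\rho$ is equivalent to $1-rq=q^H(r-q)$. Thus $Kp=\Lambda p$. Both $K$ and $p$ are entrywise positive, so $\Lambda$ is the Perron root. ∎

**Proof of Theorem 4(i).** We establish a frequency inequality and then apply it to the iterates.

*Step 1: the frequency inequality.* The real part of $\Phi$ on $\mathbb T$ is the Fejér kernel, so $\Phi$ and $1/\Phi$ belong to $\mathcal P$. Put

$$Y(w)=1/\Phi(\gamma w),\qquad k=\frac{1-\rho}{1+\rho},\qquad A=\frac{2\gamma}{1-\gamma^2}.$$

Since $A\le N/\varepsilon$ and $k\le\frac N{2(\kappa-1)}$, we have $Ak\le\varepsilon/8$. Also $\Phi(1)=N$ and $\Phi'(1)=(N^2-1)/3$, so Jensen's inequality gives $\Phi(\gamma)\ge Ne^{-\varepsilon/3}$.

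Let $w=e^{i\theta}$. Apply the Schwarz–Pick lemma to $1/\Phi$, first at the pair $\gamma w,\gamma\bar w$ and then infinitesimally. This gives

$$|\operatorname{Im}Y|\le A|\sin\theta|\operatorname{Re}Y,\qquad|\partial_\theta Y|\le A\operatorname{Re}Y.$$

The second bound implies $\operatorname{Re}Y\le e^{A|\theta|+\varepsilon/3}/N$.

Consider the function

$$E(w)=\frac{\kappa\,\chi_\mu(w/\rho)}{(1-\rho w)\chi_1(w/\rho)}=\frac{\kappa-1}\rho\,\frac{\rho-w}{1-\rho w}\,Y(w)+\frac1{1-\rho w},$$

which is analytic on $\overline{\mathbb D}$. Clearly $E(-1)>0$. Elsewhere on $\mathbb T$, put $b=\tan(\theta/2)$. Then

$$\frac{\rho-w}{1-\rho w}=\frac{b^2-k^2-2ikb}{b^2+k^2},\qquad\operatorname{Re}\frac1{1-\rho w}=\frac{k+b^2}{(1+\rho)(b^2+k^2)}.$$

Using $|\sin\theta|\le2|b|$ and $4Ak\le1/2$, we obtain

$$(b^2+k^2)\operatorname{Re}E\ge\frac{\kappa-1}\rho\Big(\frac{b^2}2-k^2\Big)\operatorname{Re}Y+\frac k{1+\rho}.$$

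This is positive if $b^2\ge2k^2$. Otherwise $|\theta|\le3k$. Since $\frac{\kappa-1}\rho k^2=\frac k{1+\rho}Ne^{-\varepsilon}$, the right side is then at least

$$\frac k{1+\rho}\big(1-e^{-\varepsilon+3\varepsilon/8+\varepsilon/3}\big)>0.$$

Hence $\operatorname{Re}E>0$ on $\overline{\mathbb D}$. It follows that $\chi_\mu(w/\rho)$ has no zeros there, and that $\operatorname{Re}(\kappa/E)\ge\delta$ for some $\delta>0$.

*Step 2: the iterates.* Take $x^*=0$ and $f(0)=0$. Let the index $-1$ stand for the minimizer, so that $y_{-1}=0$ and $\phi_{-1}=0$. By (5), $\phi_t\ge0$ and $\langle z_t,y_t-\rho^2y_{t-1}\rangle\ge\phi_t-\rho^2\phi_{t-1}$. Telescoping gives

$$\sum_{t=0}^T\big\langle\rho^{-t}z_t,\ \rho^{-t}(y_t-\rho^2y_{t-1})\big\rangle\ge0.\tag{6}$$

By (1), the generating series of the three sequences satisfy

$$\chi_\mu\hat x=x_0-uP\hat z,\qquad\chi_\mu\hat y=(1-\mu)x_0-\chi_1\hat z.$$

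The second sequence in (6) therefore has generating series

$$\frac{(1-\mu)(1-\rho w)}{\chi_\mu(w/\rho)}\,x_0-\frac\kappa{E(w)}\,\hat z(w/\rho).$$

Truncating $z$ after time $T$ does not change its coefficients up to time $T$. Let $S^2=\sum_{t\le T}\rho^{-2t}\|z_t\|^2$. Parseval's identity turns (6) into

$$0\le B\|x_0\|S-\delta S^2,$$

where $B$ depends only on $H$ and $\kappa$. Thus $S\le B\|x_0\|/\delta$ for every $T$. The formula for $\hat x$ now bounds $\sum_t\rho^{-2t}\|x_t\|^2$ by a constant times $\|x_0\|^2$, uniformly in $f$ and in the dimension. ∎

## C. Lower bounds for quadratic and nonconvex objectives

The first two proofs rely on Lemma 7, stated at the end of this section.

**Proof of the lower bound in Theorem 2.** The claimed rate is an increasing bijection from $\kappa\in(1,\infty)$ to $(0,1)$. Let $\rho$ be its value at some $\kappa'$, and suppose that $\rho(\eta,\mathcal Q_\kappa)\le\rho$. It suffices to show $\kappa\le\kappa'$.

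Define $G_\lambda(w)=\chi_\lambda(w/\rho)(1-\rho w)/(1-w)^2$. By (2), Lemma 7 factors $G_\lambda=U_\lambda V_\lambda$ for each $\lambda\in[\mu,1]$.

We claim that $V_\lambda$ does not depend on $\lambda$. Indeed, $G_\lambda=\lambda G_1+(1-\lambda)G_0$, and $G_0$ is real on $\mathbb T$. At a point of $\mathbb T$ where $\operatorname{Im}G_1\ne0$, the argument of $G_\lambda$ is continuous in $\lambda\in[\mu,1]$ and avoids $\pi\mathbb Z$. So $\lfloor\arg G_\lambda/\pi\rfloor$ is constant in $\lambda$, which proves the claim.

The common factor $V$ is imaginary on $\mathbb T$, so $\operatorname{Re}U_\lambda=\lambda R$ there, for a single $R=|p|^2$ with $\deg p<H$. Write

$$R=\sum_{|l|<H}R_lw^l,\qquad a=R_0=\sum_jp_j^2>0,\qquad C(w)=R_0+2\sum_{l\ge1}R_lw^l.$$

Then $U_\lambda/\lambda-C$ is the Herglotz transform of a nonnegative measure of mass $1/\lambda-a$, namely the singular part of $\sigma_{U_\lambda}/\lambda$.

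Since $U_\lambda(1/\rho)=0$, we have $U_\lambda(\rho)=2\lambda R(\rho)$. The value of this transform at $\rho$ is therefore

$$Z=2R(\rho)-C(\rho)=\sum_lR_l\rho^{-|l|}=p^\top Kp,$$

whatever the value of $\lambda$. Let $k=\frac{1-\rho}{1+\rho}$. The bounds in (4), used at $\lambda=\mu$ and at $\lambda=1$, give

$$0\le k(\kappa-a)\le Z\le(1-a)/k.$$

That is, $\kappa\le a+Z/k$ and $a+kZ\le1$. Lemma 6, applied with $\kappa'$, gives $Z\le\Lambda a$. Since $k<1$,

$$\kappa\le\frac{a+Z/k}{a+kZ}\le\frac{1+\Lambda/k}{1+k\Lambda}=\kappa'.\qquad∎$$

**Proof of Proposition 3.** Assume $s>0$, and let $G=\chi_1/(1-w)$. Since $\chi_\lambda/(1-w)=\lambda G+1-\lambda$, the function $G$ omits $(-\infty,0]$ in $\mathbb D$. Lemma 7 with $\rho=1$ gives $G=UV$ with both factors in $\mathcal P$.

By (4), each factor has at most a simple pole at $1$. The order of $V$ at $1$ is odd, because $V(1/w)=-V(w)$. As $G$ has a simple pole there, $V$ has a simple pole and $U$ is regular. With $v=\sigma_V(\{1\})\in(0,1]$, we have $V\sim2v/(1-w)$, so

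$$s=2v\,U(1)=2v\,p(1)^2.\tag{7}$$

Finally, $p(1)^2\le H\sum_jp_j^2\le H$, because $\sum_jp_j^2$ is the mass of the absolutely continuous part of $\sigma_U$.

For the last assertion, multiply the coefficients of the Adams-type method, which sum to one, by the length of its stability interval. ∎

**Proof of Proposition 5.** Run (1) with $g_t=-1$ for all $t\ge0$. For large $t_0$, the point $x_{t_0}$ exceeds all earlier iterates, and $x_{t+1}=x_t+s$ for $t\ge t_0$.

Set $f'=-1$ on $[\min_tx_t,\,x_{t_0}]$. To the left, let $f'$ reach zero over an interval of length one and remain zero. To the right, let $f'$ be the triangle wave of period $s$ between $-1$ and $1$. This wave has mean zero and Lipschitz constant $4/s\le1$. So $f$ is bounded and $1$-smooth, and $f'(x_t)=-1$ for all $t$. ∎

The following lemma divides out the sign changes of $\operatorname{Im}G$ without raising the degree. It is similar in spirit to the factorization of generalized Nevanlinna functions (Dijksma et al., 2000).

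**Lemma 7.** *Let $0<\rho\le1$. Let $\chi$ be a real polynomial of degree at most $H$ with $\chi(0)=1$, $\chi(1)\neq0$, and no zeros in $|u|<1/\rho$. Put $G(w)=\chi(w/\rho)(1-\rho w)/(1-w)^2$, and use the branch of $\arg G$ on $\mathbb D$ that vanishes at $0$. Then $G=UV$ for real rational functions with the following properties.*

*(a) The zeros and poles of $V$ lie on $\mathbb T$, and $V(1/w)=-V(w)$. The function $V$ is determined by the almost-everywhere values of $n(\theta)=\lfloor\arg G(e^{i\theta})/\pi\rfloor$. If $|\arg G|\le\pi$ on $\mathbb D$, then $V\in\mathcal P$.*

*(b) $U\in\mathcal P$, and $R(w):=\frac12(U(w)+U(1/w))$ equals $p(w)p(1/w)$ for a nonzero real polynomial $p$ of degree less than $H$.*

*Proof.* The functions $G(w)$ and $G(1/w)$ differ. For $\rho<1$ this holds because $G(\rho)\ne0=G(1/\rho)$. For $\rho=1$ it holds because $G$ has a simple pole at $1$. Hence $G$ is real at only finitely many points of $\mathbb T$.

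Next, $\log G$ is a finite sum of terms $\pm\log(1-cw)$ with $|c|\le1$. So $\arg G$ is bounded and harmonic, and it extends continuously to all but finitely many points of $\mathbb T$. Therefore, up to finitely many points, $n$ is a step function and $n+\frac12$ is odd.

Let $n$ have jumps $d_j$ at the points $e^{i\theta_j}$ of the circle, so that $\sum_jd_j=0$. Define

$$V(w)=\prod_j(1-we^{-i\theta_j})^{-d_j}.$$

On $\mathbb T$, the function $\arg(1-we^{-i\theta_j})$ has mean zero, slope $\frac12$, and one jump of size $-\pi$. Thus $\arg V$ is a step function with mean zero and jumps $\pi d_j$, which forces

$$\arg V=\pi\big(n+\tfrac12\big).$$

The jumps are symmetric, so $V$ has real coefficients. It is imaginary on $\mathbb T$, so $V(1/w)=-V(w)$. If $|\arg G|\le\pi$, then $\arg V=\pm\pi/2$ almost everywhere on $\mathbb T$, and the Poisson formula gives $V\in\mathcal P$. This proves (a).

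For $U=G/V$, the bounded harmonic function $\arg U$ has boundary values in $[-\pi/2,\pi/2]$, so $U\in\mathcal P$. On $\mathbb T$, the rational function $R$ equals $\operatorname{Re}U$. This is nonnegative, integrable and not identically zero. In particular, $R$ has no poles on $\mathbb T$.

Off $\mathbb T$, the only possible pole of $U$ is at infinity, with order at most $H-1$. Hence $R$ is a Laurent polynomial of degree at most $H-1$, and the Fejér–Riesz theorem supplies $p$. ∎

## D. Lower bounds for smooth strongly convex functions

For a controller $\eta$, write

$$G(w)=\frac{\chi_1(w)}{1-w}=\sum_{m\ge0}s_mw^m,\qquad W=\frac{\chi_1}{\chi_\mu}.$$

Here $s_0=1$, and $s_m=\sum_{h<\min\{m,H\}}\eta_h$ for $m\ge1$. In particular, $s_m=s$ for $m\ge H$.

**Proof of Theorem 4(ii) and (iii).** Part (i) gives $\liminf_\kappa\kappa(1-\rho_H(\mathcal F_\kappa))\ge N$, and (3) gives $c_H\le2H$. Choose $\kappa_n\to\infty$ and controllers $\eta^n$ whose rates $\rho_n<1$ on $\mathcal F_{\kappa_n}$ satisfy $\kappa_n(1-\rho_n)\to c_H$.

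The polynomials $\chi^n_1$ have constant term one and no zeros in $\mathbb D$, so their coefficients are bounded. Pass to a subsequence with $\eta^n\to\eta$. By (2), $\chi^n_{\mu_n}(1/\rho_n)\ge0$, which reads $\kappa_n(1-\rho_n)\le P^n(1/\rho_n)$. In the limit, $c_H\le s$.

We have $W_n\to G$ pointwise on $\overline{\mathbb D}\setminus\{1\}$. The limit has three properties.

**(A)** $G$ omits $(-\infty,0]$ in $\mathbb D$. This follows from (2) and Hurwitz's theorem, applied to each $\chi_\lambda$ with $0<\lambda\le1$.

**(B)** $\Theta(r):=G(r)(1-r)^2/(1+r)$ is nonincreasing on $[0,1)$. This follows from Lemma 9.

**(C)** Some $m\in\{1,\dots,H\}$ satisfies $s_m\le1+ms/N$.

To prove (C), sum over the $N$-th roots of unity $\omega\ne1$. Since $\deg\chi_1<N$,

$$\sum_{\omega\ne1}(1-\omega^{-m})G(\omega)=-\sum_{j=1}^m\sum_{\omega\ne1}\omega^{-j}\chi_1(\omega)=ms-N(s_m-1).$$

If (C) failed, these $H$ sums would be negative, and they would remain negative with $W_n$ in place of $G$ for large $n$. The uniform measure on these roots would then satisfy the second condition in (8) for every $j$, by periodicity. Averaging over $j$ modulo $N$ would give the first condition. This contradicts Lemma 8.

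By Lemma 10, properties (A)–(C) imply $s\le H+2\sqrt H$, and $s\le N$ when $H\ge H_0$. ∎

The next lemma is a form of the known duality discussed in Section 1.1. We include a proof that respects the initially empty buffer in (1).

**Lemma 8.** *If $\rho(\eta,\mathcal F_\kappa)<1$, then no probability measure $\nu$ on $\mathbb T$ satisfies*

$$\int\operatorname{Re}W\,d\nu\le0\quad\text{and}\quad\int\operatorname{Re}[(1-w^j)W]\,d\nu\le0\ \text{ for all }j\in\mathbb Z.\tag{8}$$

*Proof.* By (2), no $\chi_\lambda$ with $\lambda\in[\mu,1]$ vanishes on $\overline{\mathbb D}$. In particular $s>0$. Suppose that $\nu$ exists. In $L^2(\nu;\mathbb C)$, viewed as a real Hilbert space, define

$$x_t=-w^{1-t}P/\chi_\mu,\qquad g_t=w^{-t}(1-w)/\chi_\mu\qquad(t\in\mathbb Z).$$

These vectors satisfy the recursion in (1), with $z_t=w^{-t}$ and $y_t=-Ww^{-t}$. Add the minimizer $x_\infty=g_\infty=0$. By (8), the data satisfy (5) with all $\phi_i=0$. Moreover $\|x_t\|\ge1$, because $(1-\mu)\langle z_t,x_t\rangle=1+\langle z_t,y_t\rangle\ge1$.

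We now repair the initialization. Let $\pi_t(\lambda)$ be the coefficient of $u^t$ in $1/\chi_\lambda$, and set $\pi_\infty=0$. For finite $t$ we have $\pi_t(0)=1$ and $\pi_t'(0)=-(s_1+\dots+s_t)$. Since $s>0$, there is a $t_0$ such that the polynomials $\pi_i,\pi_j$ differ whenever $0\le i<j\le\infty$ and $j\ge t_0$. Choose $\lambda\in(\mu,1)$ at which all these pairs take different values. Since $\pi_j(\lambda)\to0$,

$$\inf\big\{|\pi_i(\lambda)-\pi_j(\lambda)|:\ 0\le i<t_0+H,\ t_0\le j\le\infty,\ i<j\big\}>0.\tag{9}$$

Replace $g_t$ by zero for $t<t_0$. Recompute the iterates from (1), choosing the starting point so that $x_t$ is unchanged for $t\ge t_0+H$. The new data are bounded. They satisfy (5) when both indices are below $t_0$, where the data are constant, and when both are at least $t_0+H$.

Append a scalar coordinate with iterates $B\pi_t(\lambda)$ and gradients $\lambda B\pi_t(\lambda)$. This coordinate obeys (1). With the potentials of the quadratic $\lambda x^2/2$, it adds

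$$\tfrac12B^2(1-\lambda)(\lambda-\mu)\big(\pi_i(\lambda)-\pi_j(\lambda)\big)^2$$

to the left side of (5). By (9), a large $B$ makes every inequality hold.

For each large $T$, interpolating the indices $0,\dots,T,\infty$ in their finite-dimensional span gives a run of (1) with $\|x_T-x^*\|\ge1$. The initial distance does not depend on $T$. So the rate is at least one, a contradiction. ∎

**Lemma 9.** *If $\rho(\eta,\mathcal F_\kappa)<1$, then $W(r)(1-r)^2/(1+r)$ is nonincreasing on $[0,1)$.*

*Proof.* Let $M$ range over the convex hull of $1$ and the functions $1-w^j$, $j\in\mathbb Z$. Suppose that no $\operatorname{Re}[MW]$ is strictly positive on $\mathbb T$. Separating this convex set from the open cone of positive continuous functions yields a measure satisfying (8), contrary to Lemma 8.

So $\operatorname{Re}[MW]>0$ on $\mathbb T$ for some $M=1-\sum_jm_jw^j$. By strictness, we may assume $\sum_jm_j<1$. With the factors from Appendix A, put $Y=WM_+/M_-$. This function is analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$, with $Y(0)=1$. On $\mathbb T$ we have $MW=e^{-\ell_0}|M_-|^2Y$, so $Y\in\mathcal P$. Now

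$$W(r)\frac{(1-r)^2}{1+r}=\Big(\frac{1-r}{1+r}Y(r)\Big)\cdot M_-(r)\cdot\frac{1-r}{M_+(r)}.$$

All three factors are positive. The first two are nonincreasing by Appendix A. So is the third, because $M_+(r)/(1-r)$ has nonnegative Taylor coefficients. ∎

**Lemma 10.** *A controller satisfying (A) and (B) has $s\le H+2\sqrt H$. There is an absolute constant $H_0$ such that, if also $H\ge H_0$ and (C) holds, then $s\le N$.*

*Proof.* Assume $s>0$. Use the factorization $G=UV$ and the notation $R,p,v$ from the proof of Proposition 3.

*Step 1: the first bound.* Let $k=H^{-1/2}$ and $r=\frac{1-k}{1+k}$. The polynomials $1$ and $w^{j-1}(w-r)/\sqrt{1-r^2}$, for $1\le j<H$, are orthonormal with respect to $\mathsf P_r$. By Cauchy–Schwarz and (4),

$$p(1)^2\le\big(1+(H-1)k\big)\int\mathsf P_r|p|^2\frac{d\theta}{2\pi}\le\big(1+(H-1)k\big)U(r).$$

Also $v\le kV(r)$ and $G(r)=\Theta(r)\frac{1+k}{2k^2}$. So (7) gives

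$$s\le\Theta(r)\big(H+1/k+(H-1)k\big)\le\Theta(r)\big(H+2\sqrt H\big).\tag{10}$$

Since $\Theta(r)\le\Theta(0)=1$, the first claim follows.

*Step 2: the structure of a counterexample.* Suppose the second claim fails along a sequence $H\to\infty$, so that $s>N$ throughout. We pass to subsequences freely.

By (10), $s/H\to1$, and $\Theta\to1$ at points tending to $1$. By monotonicity, $\Theta\to1$ at every fixed point of $[0,1)$. Products of two members of $\mathcal P$ are locally uniformly bounded, so Vitali's theorem gives

$$G\to\frac{1+w}{(1-w)^2},\qquad s_m\to2m+1\ \text{ for each fixed }m.\tag{11}$$

Let $\alpha=p(1)^2/H\le1$. By (7), $2\alpha v\to1$. We may assume that $\alpha$ and $v$ converge, with limits $\bar\alpha,\bar v\in[\frac12,1]$. Since $\bar\alpha+\bar v\ge\sqrt2$,

$$4(1-\bar\alpha)(1-\bar v)\le6-4\sqrt2<0.35.\tag{12}$$

Decompose $p=p_\parallel+p_\perp$ orthogonally in $L^2(\mathbb T)$, where $p_\parallel=\frac{p(1)}H\sum_{j<H}w^j$. Accordingly,

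$$\sigma_U=F+\nu+D,\qquad\sigma_V=v\delta_1+\tau,$$

with the following parts:

- $F=|p_\parallel|^2$ has coefficients $\hat F(l)=\alpha(1-l/H)$ for $0\le l\le H$.
- $\nu$ is $|p_\perp|^2$ plus the singular part of $\sigma_U$, and has mass $1-\alpha$.
- $D=2\operatorname{Re}(p_\parallel\overline{p_\perp})$.
- $\tau$ is nonnegative and has mass $1-v$.

We may assume that $\nu\to\bar\nu$ and $\tau\to\bar\tau$ weakly. Clearly $F\to\bar\alpha\delta_1$. Also $D\to0$ weakly, because $p_\parallel$ is orthogonal to $p_\perp$ and $\|(w^l-1)p_\parallel\|_2\to0$ for fixed $l$.

Take the limit in $G=UV$, and compare the coefficients of $(1-r)^{-2}$ as $r\to1$ with (11). This gives

$$4\big(\bar\alpha+\bar\nu(\{1\})\big)\big(\bar v+\bar\tau(\{1\})\big)=2.$$

Since $2\bar\alpha\bar v=1$, we conclude that

$$\bar\nu(\{1\})=\bar\tau(\{1\})=0.\tag{13}$$

Thus $|p_\perp|^2$ has asymptotically little mass on a small arc around $1$, while $F$ has vanishing mass outside that arc. Cauchy–Schwarz on the two regions shows that $D\to0$ in total variation.

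*Step 3: two coefficient identities.* Let $e_0=1$ and $e_i=2$ for $i\ge1$. From $G=UV$,

$$s_m=\sum_{i=0}^me_ie_{m-i}\,\hat\sigma_V(i)\,\hat\sigma_U(m-i).\tag{14}$$

Lemma 7 gives $G(1/w)=G(w)-2R(w)V(w)$. On the other hand,

$$w^{H-1}G(1/w)=-\sum_{j=1}^H(s-s_{H-j})w^{j-1}+O(w^H).$$

Comparing coefficients yields, for $1\le j<H$,

$$s-s_{H-j}=2\sum_{i=0}^{j-1}e_i\,\hat\sigma_V(i)\,\hat R(H-j+i),\tag{15}$$

where $R=F+|p_\perp|^2+D$ on $\mathbb T$. The weights $e_ie_{m-i}$ in (14) sum to $4m$, and the weights $2e_i$ in (15) sum to $4j-2$.

*Step 4: contradicting (C).* Let $m$ be the index in (C), and put $j=H-m$. Since $s>N$ and $s/N\to1$, property (C) implies

$$s_m\le1+(1+o(1))m,\qquad s-s_{H-j}\ge(j+1)s/N-1>j.\tag{16}$$

In particular, $j\ge1$. Along a subsequence, one of four cases holds.

*Case 1: $m$ is constant.* Then (11) contradicts (16).

*Case 2: $m\to\infty$ and $m\le H/2$.* Expand (14) bilinearly.

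- The pair $(v\delta_1,F)$ contributes $2\alpha v(2m-m^2/H)\ge(\frac32-o(1))m$.
- The pair $(\tau,\nu)$ contributes at most $0.35m$ in absolute value, by (12).
- Each of the pairs $(\tau,F)$ and $(v\delta_1,\nu)$ is the integral, against $\tau$ or $\nu$, of a cosine sum with $m+1$ consecutive frequencies. Its coefficients are bounded and have bounded total variation. By Abel summation the sum is $O(\min\{m,1/|\theta|\})$, so by (13) its integral is $o(m)$.
- The terms containing $D$ are $o(m)$.

Hence $s_m\ge(1.15-o(1))m$, contradicting (16).

*Case 3: $j\to\infty$ and $j\le H/2$.* Expand (15) in the same way, using $|p_\perp|^2\le\nu$. The pair $(v\delta_1,F)$ contributes $2\alpha vj^2/H\le(\frac12+o(1))j$. The pair $(\tau,|p_\perp|^2)$ contributes at most $0.35j$. The other terms are $o(j)$, as in Case 2. Hence $s-s_{H-j}\le(0.85+o(1))j$, contradicting (16).

*Case 4: $j$ is constant.* For $l\ge H/2$, the $l$-th Fourier coefficient of $|p_\perp|^2$ is the inner product of two disjoint blocks of coefficients of $p_\perp$. Its absolute value is therefore at most

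$$\tfrac12\|p_\perp\|_2^2\le\tfrac12(1-\alpha)\le\tfrac14+o(1).$$

For $l\ge H-j$, the coefficients of $F$ and $D$ are $o(1)$. So (15) gives $s-s_{H-j}\le j-\frac12+o(1)$, contradicting (16). ∎

## E. Future work

**Small windows.** The proof of Theorem 4(iii) uses compactness and gives no numerical value for $H_0$. We do not know whether $c_H=H+1$ for every $H$.

**Matrix weights.** The controllers in the theory of meta-optimization may use full matrices. Our lower bounds cover scalar weights, and also diagonal weights on quadratics. We leave open whether noncommuting weights can improve Theorem 2.

**Noise.** All results here assume exact gradients. Frozen controllers are deployed with minibatches, so it would be useful to find the best rate for a given window under a bound on noise amplification.
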